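\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{Rk}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\begin{center}
{\Large\sc Rates of estimation of the location and of the size of the mode
for almost every tilt of a density}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Let $f$ be a density supported in the unit ball of $\R^d$ and lying in a ball of the
Besov space $B^s_{p,\infty}$, $s>d/p$. Nothing is assumed about its mode. We observe a
sample from the density proportional to $e^{v\cdot x}f(x)$, with $v$ unknown, $|v|\le1$.
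For every $f$ and almost every $v$, nonrecursive and semirecursive kernel estimators
recover the location and the size of the mode at explicit polynomial rates. When the
error probability is averaged over $v$, these rates are minimax over large enough Besov
balls, up to logarithmic factors. This is proved for the size in all cases, and for the
location except when $p<d$ and $1-1/p<s-d/p\le1$. If $s\ge2$ and $s-d/p>1$, the rates are
those of a nondegenerate mode of H\"older smoothness $s$. Otherwise other exponents
appear, and for $p<d$ the exponent of the size jumps at $s-d/p=1$. If $s>2$ and
$s-d/p>1$, suitably undersmoothed estimators also satisfy, for almost every $v$, a joint
central limit theorem and a joint law of the iterated logarithm.
\end{abstract}

\noindent{\bf AMS Subj. Classification:} 62G07, 62G20, 62C20\\
{\bf Key words:} Location and size of the mode; exponential tilting; minimax rate;
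semirecursive estimation; law of the iterated logarithm

\section{Introduction}

Consider a sample $X_1,\dots,X_n$ from an unknown density on $\R^d$. The location
$\theta$ of its mode is the point where the density is largest, and the size $\mu$ of
the mode is the value there. We ask how accurately $\theta$ and $\mu$ can be estimated
when no hypothesis is made on the mode itself.\\

Since Parzen \cite{parzen}, rates for the location have rested on such a hypothesis.
If the mode is unique, the density has H\"older smoothness $s\ge2$ near it, and the
Hessian is nonsingular, the optimal rate is $n^{-(s-1)/(2s+d)}$; see Tsybakov
\cite{tsy}, and Klemel\"a \cite{kle} for unknown $s$. Donoho and Liu \cite{dl} and
Arias-Castro et al.\ \cite{aqz} prescribe instead the decay of the density around the
mode. Cai et al.\ \cite{ccz} treat both parameters in univariate regression under
convexity. For a smooth nondegenerate mode, Mokkadem, Pelletier and Thiam \cite{mpt}
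prove a joint central limit theorem and a joint law of the iterated logarithm for
semirecursive estimators of $(\theta,\mu)$. They use one bandwidth for each parameter,
and argue that the size tells how meaningful the location is.\\

In a worst-case analysis some hypothesis is unavoidable. A smoothness class contains
densities with two peaks of nearly equal heights, so no estimator of $\theta$ is
uniformly consistent on it. The usual defence of the hypothesis is that it holds
generically. We determine what this defence gives in terms of rates.

Embed an arbitrary density $f$ in its natural exponential family
\begin{equation}\label{tilt}
f_v(x)=\frac{e^{v\cdot x}f(x)}{\int e^{v\cdot y}f(y)\,dy},\qquad |v|\le1,
\end{equation}
and let $\theta(v)$ and $\mu(v)$ be the location and the size of the mode of $f_v$. The
sample comes from $f_v$, and neither $f$ nor $v$ is known. We require an estimator to
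work for \emph{every} $f$ in a class and for \emph{most} $v$. The tilt is a natural
perturbation because the mode depends on the scale of measurement. If $X$ has density
$f$, the vector with coordinates $(1-e^{-v_kX^{(k)}})/v_k$ has density
$e^{v\cdot x}f(x)$ at the image of $x$. Thus, for logarithms of positive data,
$\theta(v)$ is the mode computed on a Box--Cox scale.\\

We take $f$ compactly supported, in a ball of $B^s_{p,\infty}$ with $\sigma=s-d/p>0$.
At its worst point such a density has only smoothness $\sigma$. The mode is not a
typical point, since an upward singularity attracts it. The problem is therefore to find
out for how many tilts the rough parts of $f$ can carry the mode or compete with it.

If $s\ge2$ and $\sigma>1$, they do so for few tilts. Up to logarithms, one then obtains
the classical rates $n^{-(s-1)/(2s+d)}$ and $n^{-s/(2s+d)}$, with $s$ and not $\sigma$,
although $f$ need not be twice differentiable. If $\sigma\le1$, one conical point can
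hold the mode for all tilts. The size is then as hard to estimate as in the worst case,
but the location can still be estimated at a polynomial rate. In between, the least
favourable densities carry a lattice of small cones, isotropic for the size and
anisotropic for the location. We prove matching lower bounds, up to logarithms, except
for the location when $p<d$ and $1-1/p<\sigma\le1$. The answer is thus complete for
$d=1$, for $p\ge d$, and for $\sigma>1$. To our knowledge, this minimax problem has not
been studied before.\\

Several ideas are borrowed. Averaging over a perturbation of the worst case is the
smoothed analysis of Spielman and Teng \cite{st}. That a random linear term isolates the
optimum is the isolation lemma of Mulmuley et al.\ \cite{mvv}; see also Beier and
V\"ocking \cite{bv}, and Drusvyatskiy et al.\ \cite{dil} for generic quadratic growth.
Our Lemma \ref{growth} is a standard quantitative form of Alexandrov's theorem on convex
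functions. Measuring the set of slopes that touch a graph in a given region is the
Alexandrov--Bakelman--Pucci method \cite[Section 9.1]{gt}. Fraysse \cite{fra} studied
generic rates in Besov spaces for integrated losses and found that they equal the
minimax rates. For the mode, the generic and worst-case rates differ.

\section{Assumptions and Main Results}

Let $\B$ be the closed unit ball of $\R^d$. We write $|\cdot|$ for the Euclidean norm
and for Lebesgue measure. With $m=\lfloor s\rfloor+1$ and $\Delta_y^m$ the $m$-th
difference of step $y$, the norm of $B^s_{p,\infty}$ is
\[
\|f\|_{s,p}=\|f\|_p+\sup_{0<|y|\le1}|y|^{-s}\|\Delta^m_yf\|_p .
\]
This space contains the Sobolev space $W^{s,p}$ and, for $p=\infty$, the H\"older space
of order $s$. Our assumptions are the following.
\begin{description}
\item[(A1)] $1\le p\le\infty$ and $\sigma=s-d/p>0$. The density $f$ belongs to the set
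$\mathcal F$ of continuous densities that vanish outside $\B$ and satisfy
$\|f\|_{s,p}\le L$.
\item[(A2)] The kernel $K$ is even, of class $C^3$, supported in $\B$, and has integral
one. Its moments of orders $1,\dots,2\lfloor s\rfloor$ vanish.
\end{description}
We denote by $\PP_{f,v}$ the law of an i.i.d.\ sequence with density $f_v$. Under
$\PP_f$, the tilt $v$ is uniform on $\B$ and the sequence has conditional law
$\PP_{f,v}$. The mode of $f_v$ is unique for almost every $v$ (Lemma \ref{growth}).

For $a>0$ set
\begin{equation}\label{est}
\hat f_n(x)=\frac1n\sum_{i=1}^n\frac1{h_i^d}K\Big(\frac{x-X_i}{h_i}\Big).
\end{equation}
In the \emph{nonrecursive} case $h_i=n^{-a}$ for all $i\le n$. In the
\emph{semirecursive} case $h_i=i^{-a}$. Define $\tilde f_n$ in the same way with a second
exponent $\tilde a$. Let $\hat\theta_n$ be a measurably chosen maximizer of $\hat f_n$,
and let $\hat\mu_n=\max\tilde f_n$.

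\subsection{Convergence rates}

The rates depend on two effective smoothness indices, $\alpha$ for the location and
$\tilde\alpha$ for the size.
\begin{center}
\renewcommand{\arraystretch}{2.1}
\begin{tabular}{clcc}
Zone & Conditions & $\alpha$ & $\tilde\alpha$\\ \hline
I & $\sigma>1$, $s\ge2$ & $s$ & $s$\\
II & $\sigma>1$, $s<2$ & $\dfrac{\sigma p-d+1}{p-d+1/2}$ & $\dfrac{\sigma p-d}{p-d}$\\
III & $1-1/p<\sigma\le1$, $p\ge d$ & $\dfrac{2\sigma(p-d+1)}{2p-d-\sigma(d-1)}$ & $\sigma$\\
IV & $\sigma\le1-1/p$ & $\dfrac{\sigma p}{p-1/2}$ & $\sigma$\\
V & $1-1/p<\sigma\le1$, $p<d$ & $\dfrac{\sigma p}{p-1/2}$ & $\sigma$
\end{tabular}
\end{center}
For $p=\infty$ the entries are read as limits, so that $\alpha=\tilde\alpha=s$. Put
\[
r=\frac{\max(\alpha-1,\alpha/2)}{2\alpha+d},\qquad
\tilde r=\frac{\tilde\alpha}{2\tilde\alpha+d}.
\]

\begin{theo}\label{upper}
Assume (A1) and (A2), and take $a=1/(2\alpha+d)$ and $\tilde a=1/(2\tilde\alpha+d)$.
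There is $\kappa=\kappa(s,p,d)$ such that, in the nonrecursive and in the semirecursive
case, the inequalities
\begin{equation}\label{rates}
|\hat\theta_n-\theta(v)|\le n^{-r}(\log n)^\kappa,\qquad
|\hat\mu_n-\mu(v)|\le n^{-\tilde r}(\log n)^\kappa
\end{equation}
hold in the following two senses.
\begin{description}
\item[i)] Their $\PP_f$-probability tends to one, uniformly in $f\in\mathcal F$.
\item[ii)] For every $f\in\mathcal F$ and almost every $v\in\B$, they hold
$\PP_{f,v}$-a.s.\ for all large $n$.
\end{description}
\end{theo}

The uniform law of $v$ can be replaced in Theorem \ref{upper} by any fixed absolutely
continuous law on $\B$, however concentrated near $0$.

\subsection{Optimality}

\begin{theo}\label{lower}
Assume (A1) with $L\ge L_0(s,p,d)$. There is $c>0$ such that the following holds for all
large $n$ and all estimators $\bar\theta_n$, $\bar\mu_n$, even if they are allowed to
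depend on $v$. In every zone,
\[
\sup_{f\in\mathcal F}\PP_f\big(|\bar\mu_n-\mu(v)|\ge cn^{-\tilde r}\big)\ge c,
\]
and in Zones I--IV,
\[
\sup_{f\in\mathcal F}\PP_f\big(|\bar\theta_n-\theta(v)|\ge cn^{-r}\big)\ge c .
\]
\end{theo}

We do not claim that $r$ is optimal in Zone V, and we do not determine the best power of
the logarithm.

\begin{Rk}\rm
Without averaging over $v$, the exponent for the size cannot exceed $\sigma/(2\sigma+d)$.
This follows by putting one bump of width $h$ and height $h^\sigma$ on top of a smooth
peak. For $p<\infty$, tilting therefore improves the exponent exactly when $\sigma>1$.
For $p<d$ the improvement is discontinuous. If $d=2$ and $p=1$, then $\tilde r=1/4$ at
$s=3$, whereas $\tilde r>3/8$ for every $s>3$.
\end{Rk}

\begin{Rk}\rm
For $p<\infty$ and outside Zone I, the two bandwidths of Theorem \ref{upper} have
different orders. Take $d=1$ and $p=2$. For $s=1$ the optimal exponents are
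$(r,\tilde r)=(1/7,1/4)$, and they are reached with the bandwidths $n^{-3/7}$ and
$n^{-1/2}$. For $s=2$ they are $(1/5,2/5)$, and both bandwidths are $n^{-1/5}$.
\end{Rk}

\subsection{Unknown smoothness}

The same exponents are reached without knowing $(s,p,L)$, by Lepski's method \cite{lep}.
Set
\[
\eps_n(h)=\frac{\log n}{\sqrt{nh^d}},\qquad \lambda_n=(\log n)^{\log\log n}.
\]
Consider the bandwidths $h=2^{-j}$ with $j\ge\sqrt{\log n}$ and $\eps_n(h)\le1$. For the
location, let $T_h$ be the maximizer of the nonrecursive estimator with bandwidth $h$,
and let $\varphi_n(h)=\min\{\eps_n(h)^{1/2},\eps_n(h)/h\}$. For the size, let $T_h$ be
its maximum, and let $\varphi_n=\eps_n$. In each case select the largest $h$ such that
$|T_h-T_{h'}|\le2\lambda_n\varphi_n(h')$ for all $h'\le h$ in the grid.

\begin{theo}\label{adapt}
Under (A1) and (A2), the selected estimators satisfy both conclusions of Theorem
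\ref{upper}, with $(\log n)^\kappa$ replaced by $\lambda_n^2=n^{o(1)}$.
\end{theo}

\subsection{Joint limit theorems and confidence regions}

For $\beta>2$, consider the following condition on a continuous density $g$ supported in
$\B$.
\begin{description}
\item[(R$_\beta$)] The mode $\theta$ of $g$ is unique. There is a polynomial $P$ of
degree at most $\beta$ such that $g(\theta+x)=P(x)+O(|x|^\beta)$ as $x\to0$, and
$H=D^2P(0)$ is negative definite.
\end{description}
Let $\mu=g(\theta)$, $G=\int\nabla K\,\nabla K^T$, and
\[
\Gamma=\mu\begin{pmatrix}c_1H^{-1}GH^{-1}&0\\0&c_2\int K^2\end{pmatrix}.
\]
Here $c_1=c_2=1$ in the nonrecursive case, while $c_1=[1+a(d+2)]^{-1}$ and
$c_2=[1+\tilde ad]^{-1}$ in the semirecursive case.

\begin{theo}\label{limit}
\begin{description}
\item[i)] Assume (A1) with $s>2$ and $\sigma>1$. For every $f\in\mathcal F$ and almost
every $v\in\B$, the density $f_v$ satisfies (R$_\beta$) for all $\beta\in(2,s)$.
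\item[ii)] Let the sample have a density satisfying (R$_\beta$). Let (A2) hold with some
$s\ge\beta$, and let $1/(2\beta+d)<a,\tilde a<1/(d+4)$. Then, in the nonrecursive and in
the semirecursive case,
\[
Y_n=\begin{pmatrix}n^{(1-a(d+2))/2}(\hat\theta_n-\theta)\\
n^{(1-\tilde ad)/2}(\hat\mu_n-\mu)\end{pmatrix}
\stackrel{\mathcal D}{\longrightarrow}\mathcal N(0,\Gamma).
\]
Almost surely, $Y_n/\sqrt{2\log\log n}$ is bounded and its set of limit points is
$\{y:y^T\Gamma^{-1}y\le1\}$. If $2a(d+2)<1+\tilde ad$, the same is true with
$\tilde f_n(\hat\theta_n)$ in place of $\hat\mu_n$.
\end{description}
\end{theo}

Under global differentiability assumptions, the central limit theorems and the
semirecursive law of the iterated logarithm are in \cite{mpt}, for the estimator
$\tilde f_n(\hat\theta_n)$. The nonrecursive law for the location alone is in \cite{mp}.
The nonrecursive joint law was left open in \cite{mpt}. Part ii) gives it for the
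densities, kernels and bandwidths stated there.

\begin{cor}\label{conf}
Assume (A1) and (A2) with $s>2$ and $\sigma>1$, and let $1/(2s+d)<a,\tilde a<1/(d+4)$.
Define $\hat\Gamma_n$ by substituting $\hat\mu_n$ for $\mu$ and
$D^2\hat f_n(\hat\theta_n)$ for $H$. For every $f\in\mathcal F$ and almost every
$v\in\B$, the statistic $Y_n^T\hat\Gamma_n^{-1}Y_n$ converges in law to $\chi^2(d+1)$
under $\PP_{f,v}$.
\end{cor}

The resulting confidence ellipsoids for $(\theta(v),\mu(v))$ thus have the right
asymptotic level for almost every $v$. The condition $\sigma>1$ cannot be removed from
Theorem \ref{limit} i). For $\sigma\le1$, a smooth truncation of $e^{-2|x|}$ belongs to
$B^s_{p,\infty}$, and all its tilts have their mode at the conical point.

\section{Proofs}

The constants $C,c>0$ depend only on $d,s,p,L,K$, except in the proof of Theorem
\ref{limit}, where they may depend on the density and on $a,\tilde a$. Put
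\[
\omega_\ell(f;x,t)=\inf_{\deg P\le\ell}\ \sup_{|y-x|\le t}|f(y)-P(y)| .
\]
We use the following facts about functions supported in a fixed ball, with $s>d/p$.
\begin{description}
\item[(B1)] If $\ell\ge\lfloor s\rfloor$ and $t$ is bounded, then
$\|\omega_\ell(f;\cdot,t)\|_p\le Ct^s\|f\|_{s,p}$ \cite[Theorem 3.5.1]{tr2}.
\item[(B2)] One has $\|f\|_\infty\le C\|f\|_{s,p}$ and
$\|fg\|_{s,p}\le C\|f\|_{s,p}\|g\|_{s,p}$. If $s>1$, then
$\|\partial_kf\|_{s-1,p}\le C\|f\|_{s,p}$. If $0<\bar s\le s$ and
$\bar s-d/\bar p\le\sigma$, then $\|f\|_{\bar s,\bar p}\le C\|f\|_{s,p}$
\cite[Chapter 2]{tr1}.
\end{description}
In Zone I we fix $\bar p\in(d,\infty)$ with $2-d/\bar p\le\sigma$, so that
$\|f\|_{2,\bar p}\le C$.

In Zones II and III we have $s\le2$ and $p\ge d$, with $p>d$ in Zone II. In Zone III,
\begin{equation}\label{tau}
\alpha=\frac{2\sigma}{\sigma+1-\tau},\qquad
\tau=\frac{1-(1-\sigma)p}{p-d+1}\in(0,1],
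\end{equation}
and $\tau=1$ only if $s=2$. In every zone $\alpha,\tilde\alpha\ge\sigma$. Outside Zone I
both indices are at most $2$, and in Zone II they are less than $2$.

Section \ref{s1} describes the near-maximizers of $f_v$ as $v$ varies, and Section
\ref{s2} bounds the error of the kernel estimators. These are combined in Section
\ref{s3} into a deterministic stability result, which gives Theorems \ref{upper} and
\ref{adapt} in Section \ref{s4}. Theorems \ref{lower} and \ref{limit} are proved in
Sections \ref{s5} and \ref{s6}.

\subsection{The modes of the tilted densities}\label{s1}

The function $\psi(v)=\max_x\{\log f(x)+v\cdot x\}$ is convex and $1$-Lipschitz on
$\R^d$. It is the logarithm of the size of the mode before normalization. The next proof
shows that its gradient is the location, and that its curvature controls the flatness of
the peak.

\begin{lemma}\label{growth}
Let $A\ge1$. For all $v\in\B$ outside a set of measure at most $C/A$, the mode of $f_v$
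is unique and
\begin{equation}\label{qg}
\mu(v)-f_v(x)\ge|x-\theta(v)|^2/A\qquad\text{for all }x\in2\B .
\end{equation}
\end{lemma}

\paragraph{Proof.} Every mode of $f_v$ is a subgradient of $\psi$ at $v$. Hence, for
almost every $v$, the mode is unique and equals $\nabla\psi(v)$. For such $v$ put
$u(w)=\psi(v+w)-\psi(v)-w\cdot\theta(v)$.

On each line parallel to a coordinate vector $e_k$, the second derivative of $\psi$ is a
positive measure of mass at most $2$. Let $M\ge1$. By the Hardy--Littlewood maximal
inequality and Fubini's theorem, outside a subset of $\B$ of measure $C/M$ we have
$u(te_k)\le Mt^2$ for all $t$ and $k$. By convexity,
$u(w)\le d^{-1}\sum_ku(dw_ke_k)\le dM|w|^2$. Since
$\psi(v+w)\ge\log f(x)+(v+w)\cdot x$,
\[
\log\frac{\mu(v)}{f_v(x)}\ge\sup_w\{w\cdot(x-\theta(v))-u(w)\}
\ge\frac{|x-\theta(v)|^2}{4dM}.
\]
The last term is bounded on $2\B$, and $\mu(v)\ge1/|\B|$. This gives \eqref{qg} with
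$A=CM$. For bounded $A$ the lemma is trivial. $\square$\\

Call $x$ an \emph{$\eta$-mode} of $f_v$ if $f_v(x)\ge e^{-\eta}\mu(v)$. Let
$\mathcal Q_\rho$ be the family of closed dyadic cubes of side $\rho\le1/2$ that meet
$2\B$. For $Q\in\mathcal Q_\rho$ with centre $x_Q$, put
\[
w_Q=\omega_1(f;x_Q,2\sqrt d\,\rho)+\rho^2 .
\]
Let $V(Q,\eta)$ be the set of $v\in\B$ such that $Q$ contains an $\eta$-mode of $f_v$.
Let $V(Q,\eta,\delta)$ be the subset on which $f_v$ also has an $\eta$-mode at distance
at least $\delta$ from $Q$. Both sets are closed.

\begin{lemma}\label{slopes}
For $0<\eta\le1$, the diameter of $V(Q,\eta)$ is at most
$T=\min\{2,C(\eta+w_Q)/\rho\}$. Moreover,
\[
|V(Q,\eta)|\le CT^d,\qquad |V(Q,\eta,\delta)|\le CT^{d-1}\eta/\delta .
\]
\end{lemma}

\paragraph{Proof.} Let $x,x'\in Q$ be $\eta$-modes of $f_v$ and $f_{v'}$. Then
$f(x)\ge c$ and $|f(x)-f(x')|\le C(\eta+\rho)$. For $|y|=\rho$ we have
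$f(x+y)\le f(x)e^{\eta-v\cdot y}$ and $f(x'-y)\le f(x')e^{\eta+v'\cdot y}$. Therefore
\[
-4w_Q\le f(x+y)-f(x)+f(x'-y)-f(x')\le-f(x)\,(v-v')\cdot y+C(\eta+\rho^2).
\]
The first inequality holds because the middle expression vanishes for affine functions.
Taking $y$ in the direction of $v-v'$ bounds the diameter, and hence $|V(Q,\eta)|$.

Next, let $z$ be any $\eta$-mode of $f_v$ and $x'$ any $\eta$-mode of $f_{v'}$.
Multiplying $f_v(x')\le e^\eta f_v(z)$ by $f_{v'}(z)\le e^\eta f_{v'}(x')$ gives
\begin{equation}\label{mono}
(v'-v)\cdot(z-x')\le2\eta .
\end{equation}
If $\dist(z,Q)\ge\delta$, one of the $2d$ vectors $e=\pm e_k$ satisfies
$e\cdot(z-x)\ge\delta/\sqrt d$ for all $x\in Q$. This covers $V(Q,\eta,\delta)$ by $2d$
pieces. Suppose that $v$ and $v'=v+te$, $t>0$, both lie in the piece of $e$. Apply
\eqref{mono} to the distant $\eta$-mode $z$ of $f_v$ and to an $\eta$-mode $x'\in Q$ of
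$f_{v'}$. We get $t\le2\sqrt d\,\eta/\delta$. The projection of the piece along $e$ has
diameter at most $T$, and Fubini's theorem concludes. $\square$\\

We shall need to sum the $w_Q$. For $t\ge\rho$ and $x\in Q$, the ball of radius $t$
about $x_Q$ lies in the ball of radius $(1+\sqrt d)t$ about $x$. So (B1) gives, for
$\ell\ge\lfloor s\rfloor$,
\begin{equation}\label{disc}
\big\|(\omega_\ell(f;x_Q,t))_{Q\in\mathcal Q_\rho}\big\|_{\ell^p}\le C\rho^{-d/p}t^s .
\end{equation}
It follows that
\begin{equation}\label{wsum}
\|(w_Q)_{Q\in\mathcal Q_\rho}\|_{\ell^p}\le C\rho^\sigma\log(1/\rho)
\qquad\text{if }s\le2 .
\end{equation}
For $s<2$ this is \eqref{disc}. For $s=2$, let $P_k$ be a best quadratic approximation of
$f$ on the ball of radius $2^kt$ about $x$. By equivalence of norms on quadratic
polynomials, $|D^2P_k-D^2P_{k-1}|\le C(2^kt)^{-2}\omega_2(f;x,2^kt)$. Summing up to a
radius of order one gives
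\[
\omega_1(f;x,t)\le Ct^2\Big(1+\sum_{k\ge0:\,2^kt\le C}(2^kt)^{-2}\omega_2(f;x,2^kt)\Big),
\]
and \eqref{disc} applies to each term. In Zone I, \eqref{wsum} holds with $(2,\bar p)$ in
place of $(s,p)$.

\subsection{Bias and fluctuations of the kernel estimators}\label{s2}

\begin{lemma}\label{bias}
Let $h=2^{-j}$. Consider either the nonrecursive estimators with a bandwidth in $[h,2h)$,
or the semirecursive estimators with a fixed exponent $a<1/s$ and $n^{-a}\in[h,2h)$. There
are numbers $(b_Q)_{Q\in\mathcal Q_h}$, independent of $v$ and $n$, such that under
$\PP_{f,v}$
\[
|\E\hat f_n-f_v|\le b_Q\ \text{ on }Q,\qquad \|b\|_{\ell^p}\le Ch^\sigma .
\]
In Zone I we also have $h|\nabla(\E\hat f_n-f_v)|\le b_Q$ within distance $h$ of $Q$, and
$\|b\|_{\ell^{\bar p}}\le Ch^{2-d/\bar p}$. In the semirecursive case $C$ depends also on
$a$.
\end{lemma}

\paragraph{Proof.} Let $\ell=\lfloor s\rfloor$ and $\Omega(x,t)=\omega_\ell(f;x,t)+t^s$.
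In Zone I add $t\sum_k\omega_\ell(\partial_kf;x,t)$ to $\Omega$. On the ball of radius
$t\le1$ about $x$, multiply a best polynomial approximation of $f$ of degree $\ell$ by
the Taylor polynomial of degree $\ell$ of $y\mapsto e^{v\cdot y}$. The product is
reproduced by $K_t=t^{-d}K(\cdot/t)$, so
\[
|K_t*f_v-f_v|(x)\le C\Omega(x,t)\qquad\text{for all }v\in\B .
\]
In Zone I the same argument applies to
$\nabla(e^{v\cdot x}f)=e^{v\cdot x}(\nabla f+vf)$, and gives
$t|\nabla(K_t*f_v-f_v)|(x)\le C\Omega(x,t)$.

In the semirecursive case, the proportion of indices $i\le n$ with
$h_i\in[2^kh,2^{k+1}h)$ is at most $2^{(1-k)/a}$. We can therefore take
\[
b_Q=C\sum_{k=0}^j2^{-k/a}\,\Omega\big(x_Q,4\sqrt d\,2^kh\big).
\]
In the nonrecursive case we keep only the term $k=0$. The norm bounds follow from
\eqref{disc} and (B2), because $s<1/a$. In Zone I we apply \eqref{disc} to $f$ and to its
partial derivatives, first for $(s,p)$ and then for $(2,\bar p)$. $\square$

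\begin{lemma}\label{noise}
Let the sample have a density bounded by $C$ and supported in $\B$. Suppose that
$h\le h_i\le1$ for all $i\le n$ and that $\eps_n(h)\le1$. For $n$ larger than a constant,
with probability at least $1-n^{-3}$,
\[
\sup_xh^k\,|D^k(\hat f_n-\E\hat f_n)(x)|\le\eps_n(h),\qquad k=0,1,2 .
\]
\end{lemma}

\paragraph{Proof.} The entries of $h^kD^kK_{h_i}(x-X_i)$ are bounded by $Ch^{-d}$ and have
variance at most $Ch^{-d}$. By Bernstein's inequality, a deviation $\eps_n(h)/2$ at a
given $x$ has probability at most $Ce^{-c(\log n)^2}$. These functions of $x$ vanish
outside $2\B$ and have Lipschitz constant at most $Cn^2$. A union bound over a grid of
mesh $n^{-4}$ concludes. $\square$

\subsection{Stability of the mode}\label{s3}

\begin{prop}\label{stab}
Let $\gamma=\alpha$ for the location and $\gamma=\tilde\alpha$ for the size. Let
$h=2^{-j}$, with $j$ larger than a constant, and let $(b_Q)$ be as in Lemma \ref{bias}.
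There are $\kappa_1=\kappa_1(s,p,d)$ and a set $E_j$ with $|E_j|\le Cj^{-2}$ that have the
following property.

Let $v\in\B\setminus E_j$ and $\eps\ge h^\gamma$. Let $g$ be a $C^1$ function with
integral one that vanishes outside $2\B$. Assume that $|g-f_v|\le\eps+b_Q$ on each
$Q\in\mathcal Q_h$. In Zone I assume also that $h|\nabla(g-f_v)|\le\eps+b_Q$ within
distance $h$ of $Q$. Then every maximizer $\hat x$ of $g$ satisfies, respectively,
\[
|\hat x-\theta(v)|\le j^{\kappa_1}\min(\sqrt\eps,\eps/h),\qquad
|g(\hat x)-\mu(v)|\le j^{\kappa_1}\eps .
\]
\end{prop}

\paragraph{Proof.} Let $A=j^{\kappa_0}$, where $\kappa_0\ge2$ will be chosen large. We
first put in $E_j$ the exceptional set of Lemma \ref{growth}. Call $Q$ \emph{rough} if
$b_Q>Ah^\gamma$. If $\gamma=\sigma$, there is no rough cube for large $j$. This covers
$p=\infty$, and the size in Zones III--V. In the other cases the number $N$ of rough
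cubes satisfies
\begin{equation}\label{count}
N\le C(h^{\sigma-\gamma}/A)^p .
\end{equation}

Take a cube containing $\hat x$ and a cube containing $\theta(v)$, and let $Q$ be the one
with the larger $b_Q$. Then $|g(\hat x)-\mu(v)|\le\eps+b_Q$, and
\begin{equation}\label{basic}
\mu(v)-f_v(\hat x)\le(g-f_v)(\hat x)-(g-f_v)(\theta(v))\le2(\eps+b_Q).
\end{equation}

Suppose first that $b_Q\le A\eps$. The error on the size is then at most $2A\eps$. For
$t=|\hat x-\theta(v)|$, \eqref{qg} and \eqref{basic} give $t^2\le4A^2\eps$. Outside Zone I
this is enough, since $\eps\ge h^2$. In Zone I the gradient bound gives in addition
$t^2\le4A^2\eps\min(1,t/h)$, so that $t\le4A^2\eps/h$.

Suppose now that $b_Q>A\eps$. Then $Q$ is rough. Since $b_Q\le Ch^\sigma$ is small and
$\mu(v)\ge1/|\B|$, \eqref{basic} shows that
\begin{equation}\label{alt}
\hat x\text{ and }\theta(v)\text{ are }\eta_Q\text{-modes of }f_v,
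\text{ and one of them lies in }Q,
\end{equation}
where $\eta_Q=8|\B|b_Q\le1$. We enlarge $E_j$ so that \eqref{alt} is either impossible or
harmless. The sets that we add depend neither on $\eps$ nor on $g$.

\medskip\noindent\emph{Zone I, and the size in Zone II.} We add the sets $V(Q,\eta_Q)$
for all rough $Q$. This rules out \eqref{alt}. By Lemma \ref{slopes} their total measure
is at most $Ch^{-d}\sum_{Q\text{ rough}}(b_Q+w_Q)^d$. We bound the sum by H\"older's
inequality, \eqref{wsum} and \eqref{count}. In Zone I we have $N\le Ch^{-d}A^{-p}$, and
the measure is at most
\[
Ch^{-d}\big(jh^{2-d/\bar p}\big)^dN^{1-d/\bar p}\le Cj^dA^{-p(1-d/\bar p)} .
\]
In Zone II it is at most
\[
Ch^{-d}(jh^\sigma)^dN^{1-d/p}\le Cj^dA^{d-p}\,h^{\sigma p-d-\tilde\alpha(p-d)}
=Cj^dA^{d-p}.
\]

\medskip\noindent\emph{The location in Zones II--V.} Here a rough cube may carry the mode
for many tilts, and we exclude only the tilts for which it has a distant competitor. Put
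$\delta=h^{\alpha/2}\ge h$. In Zone III let $\rho$ be the largest power of $2$ not
exceeding $\delta$. In the other zones let $\rho=h$. For $R\in\mathcal Q_\rho$ put
$b_R=\max_{Q\subset R}b_Q$ and $\eta_R=8|\B|b_R$. Call $R$ rough if it contains a rough
cube. There are at most $N$ rough $R$, and $\|(b_R)\|_{\ell^p}\le Ch^\sigma$.

We add to $E_j$ the sets $V(R,\eta_R,A\delta)$ for all rough $R$. Outside them,
\eqref{alt} implies
\[
|\hat x-\theta(v)|\le A\delta+\sqrt d\,\rho\le CA\sqrt\eps .
\]
In Zones II and III, Lemma \ref{slopes}, H\"older's inequality, \eqref{wsum} and
\eqref{count} bound the added measure by
\[
\frac C{A\delta}\sum_{R\text{ rough}}\Big(\frac{b_R+w_R}\rho\Big)^{d-1}b_R
\le\frac{Cj^{d-1}}A\,\rho^{(\sigma-1)(d-1)}\,h^{\sigma+(\sigma-\alpha)(p-d)-\alpha/2}.
\]
In Zone II, $\rho=h$, and the total exponent of $h$ is
\[
\sigma p-d+1-\alpha(p-d+1/2)=0 .
\]
In Zone III, $\rho$ is of order $h^{\alpha/2}$, and the total exponent is
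\[
\sigma(p-d+1)-\tfrac\alpha2\,\big(2p-d-\sigma(d-1)\big)=0 .
\]
In Zones IV and V we use $T\le2$ in Lemma \ref{slopes}. The added measure is at most
\[
\frac C{A\delta}\sum_{Q\text{ rough}}b_Q\le\frac{Ch^\sigma N^{1-1/p}}{A\delta}
\le\frac CA\,h^{\sigma p-\alpha(p-1/2)}=\frac CA .
\]

In all cases $|E_j|\le Cj^{-2}$ if $\kappa_0$ is large enough. We take
$\kappa_1=2\kappa_0+1$. $\square$

\subsection{Proof of Theorems \ref{upper} and \ref{adapt}}\label{s4}

Let $\gamma$ be as in Proposition \ref{stab}. For Theorem \ref{upper}, choose $h=2^{-j}$
with $n^{-1/(2\gamma+d)}\in[h,2h)$. Lemma \ref{bias} applies, since
$s\le\sigma+d<2\gamma+d$. The number $\eps=\eps_n(h)$ is of order $h^\gamma\log n$. On the
event of Lemma \ref{noise}, and for $v\notin E_j$, Proposition \ref{stab} gives
\eqref{rates} with $\kappa=\kappa_1+2$ for large $n$. This proves i). Part ii) follows
from the Borel--Cantelli lemma, because $\sum_j|E_j|$ and $\sum_nn^{-3}$ are finite.

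For Theorem \ref{adapt}, discard the tilts in $\bigcup_{j\ge\sqrt{\log n}}E_j$. These sets
decrease with $n$ and have measure at most $C/\sqrt{\log n}$. The event of Lemma
\ref{noise} holds for all bandwidths of the grid with probability at least $1-n^{-2}$.
Let $h_*$ be the largest bandwidth of the grid with $h_*^\gamma\le\eps_n(h_*)$. It is of
order $((\log n)^2/n)^{1/(2\gamma+d)}$.

By Proposition \ref{stab}, for large $n$ the error of $T_h$ is at most
$\lambda_n\varphi_n(h)$ for all $h\le h_*$. Since $\varphi_n$ is decreasing, $h_*$ passes
the selection test. The selected estimator is thus within $2\lambda_n\varphi_n(h_*)$ of
$T_{h_*}$, and its error is at most $3\lambda_n\varphi_n(h_*)$. Finally, $\varphi_n(h_*)$
is at most $Cn^{-r}\log n$ for the location and $Cn^{-\tilde r}\log n$ for the size.
$\square$

\subsection{Proof of Theorem \ref{lower}}\label{s5}

\subsubsection{Reduction to a hypercube}

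Let $\gamma=\alpha$ for the location and $\gamma=\tilde\alpha$ for the size. Put
$h=n^{-1/(2\gamma+d)}$ and $\eps=h^\gamma$, so that $n\eps^2h^d=1$. Fix smooth functions
$\chi,\chi_1$ with values in $[0,1]$. The first equals $1$ on $\frac12\B$ and is supported
in $\B$. The second equals $1$ on $\B$ and is supported in $2\B$.

We shall choose a function $U$, an $h$-separated set $\Lambda_0\subset\frac14\B$, and a
fixed smooth function $\phi$ supported in the interior of $\frac12\B$. For
$\xi\in\{0,1\}^{\Lambda_0}$ put
\[
\Phi_\xi(x,v)=-\frac{|x-v|^2}2-U(x)+\eps\sum_{z\in\Lambda_0}\xi_z\,
\phi\Big(\frac{x-z}h\Big).
\]
Let $f^\xi$ be the density proportional to $\chi e^{\Phi_\xi(\cdot,0)}$. Its tilt
$f^\xi_v$ is proportional to $\chi e^{\Phi_\xi(\cdot,v)}$. We claim that the following two
properties imply the theorem.
\begin{description}
\item[(P1)] $\|\chi_1U\|_{s,p}\le C$ and $(\#\Lambda_0)^{1/p}\eps\le Ch^\sigma$.
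\item[(P2)] There are disjoint sets $W_z\subset\B$, $z\in\Lambda_0$, of total measure at
least $c$, such that the following holds for all $v\in W_z$ and all $\xi$. The maximizers
of $\Phi_\xi(\cdot,v)$ lie in $\frac12\B$. Changing $\xi_z$ moves them by at least
$cn^{-r}$ (for the location), or changes the maximum by at least $c\eps$ (for the size).
\end{description}
In this section the constants do not depend on $L$.

The bumps have disjoint supports. The $m$-th difference of step $y$ of their sum thus has
$L^p$ norm at most $C\eps(\#\Lambda_0\,h^d)^{1/p}\min(1,|y|/h)^m$, which is at most
$C|y|^s$ by (P1). Hence $\|\chi_1\Phi_\xi(\cdot,0)\|_{s,p}\le C$. By the product
inequality in (B2) and the exponential series, $f^\xi\in\mathcal F$ once $L$ is large
enough.

Changing $\xi_z$ multiplies the normalizing constant of $f_v^\xi$ by $1+O(\eps h^d)$. The
two tilted densities therefore have Kullback--Leibler divergence at most
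$C\eps^2h^d=C/n$. For $v\in W_z$, (P2) shows that their locations differ by at least
$cn^{-r}$, or that their sizes differ by at least $c\eps=cn^{-\tilde r}$.

For two laws with divergence at most $C$, the two error probabilities of any test have
sum at least $e^{-C}/2$ \cite[Lemma 2.6]{tsybook}. So, for each $v\in W_z$, any estimator
errs by at least half the separation with a probability whose average over $\xi$ is at
least $e^{-C}/4$. Integrating over $\bigcup_zW_z$ proves the claim.

\subsubsection{Smooth perturbations}

This construction treats Zone I, and the location in Zone III when $s=2$. In these cases
$\gamma=s\ge2$. Take $U=0$ and $\Lambda_0=h\Z^d\cap\frac14\B$. Then (P1) holds. Let
$\phi=c_0\phi_0$, where $\phi_0(y)=1+y_1$ on $\frac14\B$. For a small constant $c_0$, the
function $\Phi_\xi(\cdot,v)$ is strictly concave.

Let $W_z$ be the ball of radius $h/8$ about $z$. For $v\in W_z$, the maximizer is
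$v+\xi_zc_0\eps h^{-1}e_1$. The maximum is $0$ if $\xi_z=0$, and at least $7c_0\eps/8$ if
$\xi_z=1$. Since $\eps/h=n^{-r}$, (P2) holds.

\subsubsection{A lattice of cones}

In all remaining cases we use the lattice $\Lambda=\delta\Z\times T\Z^{d-1}$, with the
following spacings. The exponent $\tau$ is given by \eqref{tau}.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|cc|ccc}
 & \multicolumn{2}{c|}{Size} & \multicolumn{3}{c}{Location}\\
Zone & II & III--V & II & III, $s<2$ & IV\\ \hline
$\delta$ & $\eps/h$ & $1$ & $\sqrt\eps$ & $\sqrt\eps$ & $\sqrt\eps$\\
$T$ & $\eps/h$ & $1$ & $\eps/h$ & $\delta^\tau$ & $1$
\end{tabular}
\end{center}
In each column $h\le\delta\le T\le1$ and $\eps=o(T^2)$, and either $s\le2$ or $T=1$. With
$N=1/(\delta T^{d-1})$ we also have
\begin{equation}\label{budget}
N^{1/p}\eps=h^\sigma,\qquad Th\le\eps,\qquad N^{1/p}T\le\delta^{\sigma-1}.
\end{equation}
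The equality follows in each column from the value of $\gamma$. The inequalities are
checked as follows.
\begin{itemize}
\item In Zone II, $Th=\eps$ and $N^{1/p}T=h^{\sigma-1}\le\delta^{\sigma-1}$.
\item For the size in Zones III--V, they follow from $\sigma\le1$.
\item For the location in Zone III, $N^{1/p}T=\delta^{\sigma-1}$ by the choice of $\tau$.
Hence $Th=\eps(h/\delta)^{1-\sigma}\le\eps$.
\item For the location in Zone IV, they reduce to $\alpha\le1$ and $\sigma\le1-1/p$.
\end{itemize}

Let $D$ be a regularized distance to $\Lambda$ \cite[Chapter VI, Theorem 2]{stein}. It is
smooth off $\Lambda$ and satisfies, with constants independent of $\Lambda$,
\[
\dist(x,\Lambda)\le D(x)\le C\dist(x,\Lambda),\qquad
|\nabla^kD(x)|\le C_k\dist(x,\Lambda)^{1-k}.
\]
Fix a smooth function $\zeta\ge0$ with $\zeta=0$ on $[0,1]$ and $\zeta(t)=t$ for $t\ge2$.
Put $\lambda=2\sqrt d+1$, $h_0=h/(200\lambda)$, and
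\[
U=\lambda Th_0\,\zeta(D/h_0),\qquad
\Lambda_0=(4\delta\Z\times T\Z^{d-1})\cap\tfrac14\B .
\]
The cardinality of $\Lambda_0$ lies between $cN$ and $CN$. Take $0\le\phi\le1$ with
$\phi(0)=1$.

\paragraph{Proof of (P1).} The second condition follows from \eqref{budget}. For $k\ge1$
we have $|\nabla^k(\chi_1U)|\le CT(h+\dist(\cdot,\Lambda))^{1-k}$. Use this with $k=m$ if
$h+\dist(x,\Lambda)\ge2m|y|$, and with $k=1$ otherwise. We obtain
\begin{equation}\label{diffU}
|\Delta_y^m(\chi_1U)(x)|\le CT|y|^m\big(|y|+h+\dist(x,\Lambda)\big)^{1-m}.
\end{equation}
The left side vanishes outside a fixed ball. The part of this ball within distance $u$ of
$\Lambda$ has measure at most $C\nu(u)$, where
\[
\nu(u)=\min(1,u/\delta)\min(1,u/T)^{d-1}.
\]

We claim that $T\nu(u)^{1/p}\le u^{s-1}$ on $[h,1]$. Both sides are power functions
between the points $h,\delta,T,1$, so it suffices to check these four points. At $u=h$
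and $u=\delta$ the claim reads $N^{1/p}T\le u^{\sigma-1}$, which follows from
\eqref{budget}. At $u=T$ it holds because $s\le2$ or $T=1$. At $u=1$ it is clear.

Now split the ball according to the distance to $\Lambda$, along the values
$u=2^k(|y|+h)\le C$. Since $m>s$, \eqref{diffU} gives
\[
\|\Delta^m_y(\chi_1U)\|_p\le C|y|^m\sum_uu^{1-m}\,T\nu(u)^{1/p}
\le C|y|^m\sum_uu^{s-m}\le C|y|^s .
\]
As $U$ is bounded, (P1) follows.

\paragraph{Proof of (P2).} Set $\xi_z=0$ for $z\in\Lambda\setminus\Lambda_0$. The
\emph{score} of $z\in\Lambda$ is
\[
S(z)=\Phi_\xi(z,v)=-|z-v|^2/2+\xi_z\eps .
\]
Let $x$ maximize $\Phi_\xi(\cdot,v)$, let $z$ be a lattice point nearest to $x$, and let
$u=|x-z|\le\sqrt d\,T/2$. Some score is at least $-dT^2/8$, so
$|x-v|^2\le dT^2/4+2\eps$. For large $n$ this gives $|z-v|\le2\sqrt d\,T$. Since
$U(x)\ge\lambda T(u-2h_0)$,
\[
S(z)\le\Phi_\xi(x,v)\le S(z)+2\sqrt d\,Tu-\lambda T(u-2h_0)=S(z)-Tu+Th/100 .
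\]
Thus $x$ lies within $h/100$ of a lattice point, and the score of that point is within
$\eps/100$ of $\max\Phi_\xi(\cdot,v)$.

For the size we have $\delta=T$. For $z\in\Lambda_0$, let $W_z$ be the ball of radius
$T/4$ about $z$. If $v\in W_z$, then $S(z)\ge-T^2/32$, and every other score is at most
$-9T^2/32+\eps$. The maximizers are therefore near $z$, and the maximum lies in
$[S(z),S(z)+\eps/100]$. Changing $\xi_z$ changes it by at least $0.99\,\eps$.

For the location we have $\eps=\delta^2$. Write $v=(v_1,v')$, and for $z\in\Lambda_0$ put
\[
W_z=\{v:\ 3\delta/4\le v_1-z_1\le\delta,\ |v'-z'|\le T/4\},\qquad z^+=z+\delta e_1 .
\]
Let $v\in W_z$, and add $|v'-z'|^2/2$ to all scores. They then satisfy
\[
(\xi_z-\tfrac12)\eps\le S(z)\le(\xi_z-\tfrac9{32})\eps,\qquad
-\tfrac1{32}\eps\le S(z^+)\le0 .
\]
Every other lattice point on the line through $z$ and $z^+$ has score at most $-\eps/2$.
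Indeed its first coordinate is at least $\delta$ from $v_1$, and at least $3\delta$ if it
belongs to $\Lambda_0$. A lattice point off this line has score at most
$-T^2/4+\eps\le-\eps/2$. So the maximizers lie within $\delta/100$ of $z$ if $\xi_z=1$,
and of $z^+$ if $\xi_z=0$. They move by at least $0.98\,\delta=0.98\,n^{-r}$.

In both cases the sets $W_z$ are disjoint subsets of $\B$, each of measure at least
$c/N$. This proves (P2) and Theorem \ref{lower}. $\square$

\subsection{Proof of Theorem \ref{limit} and Corollary \ref{conf}}\label{s6}

\subsubsection{Proof of Part i)}

Take the sets $E_j$ of Proposition \ref{stab} for Zone I, in the nonrecursive case. Almost
every $v$ belongs to only finitely many of them. For such $v$ and large $j$, no rough cube
contains $\theta(v)$. By the definition of $b_Q$,
\[
\omega_{\lfloor s\rfloor}(f;\theta(v),2^{-j})\le Cj^{\kappa_0}2^{-js}.
\]
Choose $\beta'\in(\beta,s)$ with $\lfloor\beta'\rfloor=\lfloor\beta\rfloor$. Let $P_j$ be
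a best approximating polynomial on this ball, expanded about $\theta(v)$. The coefficients
of degree $k$ of $P_{j+1}-P_j$ are $O(2^{-j(\beta'-k)})$. Hence the coefficients of $P_j$
converge at this rate when $k<\beta'$, and are $O(2^{j(k-\beta')})$ when $k>\beta'$.

So $f$ has at $\theta(v)$ a polynomial expansion of degree at most $\beta$ with remainder
$O(|x|^\beta)$. The same is true of $f_v$. By \eqref{qg}, the Hessian of this expansion is
negative definite.

\subsubsection{Linearization}

Let the density $g$ satisfy (R$_\beta$). Put $h=n^{-a}$, $\tilde h=n^{-\tilde a}$,
$\eps=\eps_n(h)$ and $\tilde\eps=\eps_n(\tilde h)$. Since $g$ is bounded and
$\deg P\le\beta$, the remainder bound in (R$_\beta$) holds for all $x$. The kernel
reproduces $P$, so for $k\le2$
\[
|D^k\E\hat f_n(\theta+x)-D^kP(x)|\le\frac Cn\sum_{i\le n}h_i^{-k}(|x|+h_i)^\beta
\le Ch^{-k}\big(|x|^\beta+(h^\beta+n^{-1})\log n\big).
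\]
The conditions on $a$ give $(h^\beta+n^{-1})\log n=o((nh^d)^{-1/2})$ and
$\eps/h^2=O(n^{-c})$. The next statements hold almost surely, by Lemma \ref{noise}.

Since $\hat f_n\to g$ uniformly, $x_n=\hat\theta_n-\theta\to0$. The inequality
$\hat f_n(\hat\theta_n)\ge\hat f_n(\theta)$ then gives
\[
c|x_n|^2\le P(0)-P(x_n)\le C(|x_n|^\beta+\eps),
\]
so that $x_n=o(h)$. Moreover $D^2\hat f_n\to H$ uniformly on the ball of radius $h$ about
$\theta$, and $\nabla\hat f_n(\theta)=O(\eps/h)$. The same facts hold for $\tilde f_n$.
Taylor's formula yields
\begin{equation}\label{lin}
\hat\theta_n-\theta=-(H^{-1}+o(1))\nabla\hat f_n(\theta),\qquad
\hat\mu_n-\tilde f_n(\theta)=O(\tilde\eps^2/\tilde h^2)
=o\big((n\tilde h^d)^{-1/2}\big).
\end{equation}
Also $x_n=O(\eps/h)=o(n^{-1/(d+4)})=o(\tilde h)$. Hence
\[
\tilde f_n(\hat\theta_n)-\tilde f_n(\theta)=O(\eps^2/h^2+\tilde\eps^2/\tilde h^2),
\]
which is $o((n\tilde h^d)^{-1/2})$ if $2a(d+2)<1+\tilde ad$.

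It remains to study $M_n=\sum_{i\le n}Z_{n,i}$, where $Z_{n,i}$ is the centred version of
\[
\Big(h^{d/2+1}h_i^{-d-1}\nabla K\big(\tfrac{\theta-X_i}{h_i}\big),\ \
\tilde h^{d/2}\tilde h_i^{-d}K\big(\tfrac{\theta-X_i}{\tilde h_i}\big)\Big).
\]
By continuity of $g$, the covariance of $M_n/\sqrt n$ tends to the positive definite
matrix $\Sigma=\mu\operatorname{diag}(c_1G,c_2\int K^2)$. For the off-diagonal block, note
that $\nabla K$ is odd and $K$ is even. We may therefore replace $g$ by $g-\mu$ in the
integral, and then apply the Cauchy--Schwarz inequality. Since $K$ is smooth and compactly
supported, we also have, for $i\le n\le n'\le2n$,
\begin{equation}\label{Z}
|Z_{n,i}|\le Cn^{1/2-c},\qquad\E|Z_{n,i}|^2\le C,\qquad
\E|Z_{n,i}-Z_{n',i}|^2\le C(n'/n-1)^2 .
\end{equation}
Lindeberg's theorem and \eqref{lin} now give the central limit theorem. Corollary
\ref{conf} follows from Part i) with $\beta$ close to $s$, because $\hat\mu_n\to\mu$ and
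$D^2\hat f_n(\hat\theta_n)\to H$.

\subsubsection{The law of the iterated logarithm}

We use the classical blocking method. Fix $u\ne0$, and put $V=u^T\Sigma u$ and
$L_n=\log\log n$. We first show that
\begin{equation}\label{lil}
\limsup_n\frac{u\cdot M_n}{\sqrt{2nL_n}}=\sqrt V\quad\text{a.s.}
\end{equation}

Let $1<q<2$. Let $n'$ be the first integer of the form $\lceil\exp(k^{1/3})\rceil$ that
is at least $n$. Let $n''$ be the first integer of the form $\lceil q^k\rceil$ that is at
least $n'$. Then $n'/n-1=O((\log n)^{-2})$. Write
\[
M_n=\sum_{i\le n}Z_{n'',i}+\sum_{i\le n}(Z_{n',i}-Z_{n'',i})
+\sum_{i\le n}(Z_{n,i}-Z_{n',i}).
\]
Apply the maximal form of Bernstein's inequality, with \eqref{Z}, to each sum. Then apply
the Borel--Cantelli lemma along the values of $n''$, $n'$ and $n$, respectively. Almost
surely, for large $n$, the scalar products of the three sums with $u$ are at most
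\[
q\sqrt{2Vn''L_n},\qquad C(q-1)\sqrt{nL_n},\qquad\sqrt n .
\]
Letting $q\downarrow1$ gives the upper bound in \eqref{lil}.

For the lower bound take $n_k=q^k$, with $q$ a large integer. By Bernstein's inequality,
$|\sum_{i\le n_{k-1}}u\cdot Z_{n_k,i}|\le C(n_kL_{n_k}/q)^{1/2}$ for large $k$, almost
surely. The sums $S_k$ of the terms with $n_{k-1}<i\le n_k$ are independent, and their
variances satisfy $V_k\ge n_k(V-C/q)$ for large $k$. By the first bound in \eqref{Z},
Kolmogorov's exponential inequalities \cite[Section 7.1]{pet} apply. For $0<t<1$ they give
\[
\PP\big(S_k\ge t\sqrt{2V_kL_{n_k}}\big)=k^{-t^2+o(1)} .
\]
These events occur infinitely often. Letting $t\uparrow1$ and $q\to\infty$ proves
\eqref{lil}.

Apply \eqref{lil} to a countable dense set of vectors $u$. Almost surely, the sequence
$M_n/\sqrt{2nL_n}$ is bounded, and its limit set lies in $\{y:y^T\Sigma^{-1}y\le1\}$. By
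strict convexity the limit set contains the boundary of this ellipsoid.

To obtain the interior we use Finkelstein's device \cite{fin}, as in \cite{mpt}. Append to
$Z_{n,i}$ an independent random sign that depends only on $i$. The preceding argument
applies in dimension $d+2$, and the boundary of the new ellipsoid projects onto the whole
of the old one. Together with \eqref{lin}, this proves Part ii). $\square$

\end{document}
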